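\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linktocpage]{hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pa}{\mathrm{pa}}
\allowdisplaybreaks

\begin{document}
\title{Entropy scaling and efficient free energy bounds\\ from one clustering phase in two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study translation-invariant classical spin models on the square lattice at positive temperature, with finitely many spin values, finite-range interactions and no hard constraints. We assume that one translation-invariant Gibbs state has exponentially decaying mutual information. Nothing is assumed about the other Gibbs states, so phases may coexist. We construct tiles with fractal boundaries, at a geometric sequence of scales $\ell$, such that the mutual information between non-neighboring tiles stays exponentially small in $\ell$ after conditioning on any other tiles. Three results follow. Kim's exactly solvable ansatz, built on these tiles, gives the free energy density up to an error $O(e^{-c\ell})$. A randomized algorithm computes the free energy density to accuracy $\epsilon$ in time polynomial in $1/\epsilon$, without being told which phase is stable. Finally, the state can be reconstructed from one approximate marginal on a finite box whose size depends on the decay constants. In particular, a model has at most countably many such states.
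\end{abstract}

\tableofcontents

\section{Introduction}

The free energy density of a two-dimensional lattice model can always be approximated by solving a finite piece of the model. The transfer matrix handles an $L\times L$ box in time $e^{O(L)}$, and the boundary of the box causes an error $O(1/L)$. Accuracy $\epsilon$ therefore costs $e^{O(1/\epsilon)}$. If the correlation length is finite, one expects lengths of order $\log(1/\epsilon)$ to suffice, and the cost to be polynomial in $1/\epsilon$.

This expectation has been confirmed in two kinds of situations. In the first, correlations decay under every boundary condition, as in strong spatial mixing~\cite{GK,MP,Briceno}. The Gibbs state is then unique. In the second, the model has enough structure to tell us what its phases are. Examples are the Potts model away from its transition point, the hard-core and Widom--Rowlinson models in parts of their phase diagrams~\cite{ABMP}, and contour models at very low temperature~\cite{HPR}. For a general model with several phases, we do not even know which boundary condition selects a stable one.

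Kim~\cite{Kim} proposed a variational approach that needs no such knowledge. One groups the spins into clusters and specifies only the marginal on $2\times2$ clusters. If this marginal is locally consistent and has two conditional independence properties, it extends to a global distribution with an explicit entropy. Every such marginal gives a rigorous upper bound on the free energy. Distributions of this type go back to Pickard~\cite{Pickard}. Two difficulties remain in Ref.~\cite{Kim}. The argument that the constraints become accurate for large clusters rests on a conjectural scaling law for the entropy. Moreover, the optimization problem is not convex.

We address both difficulties under one assumption: \emph{some} translation-invariant Gibbs state has exponentially decaying mutual information. We call such a state clustering. For finite-range models with finitely many spin values and finite energies, we prove that a clustering state obeys the entropy scaling law on unions of suitable tiles. We then show that its marginals are exponentially close to exact solutions of Kim's constraints. The nonconvex search can be replaced by a short list of closely related trial states, one for each boundary condition of a box. Each gives an upper bound, so we can simply take the best. The result is a randomized polynomial-time algorithm for the free energy density. To our knowledge, it is the first whose only mixing assumption is a finite correlation length in a single phase.

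The main obstacle is that conditioning can create correlations. Once the spins in a region are known, information may travel along its boundary even though it cannot cross the bulk. Martinelli, Olivieri and Schonmann~\cite{MOS} proved that this does not happen in two dimensions under weak mixing, and Ott~\cite{Ott} gave a more general proof. Their theorems are the closest precedents for ours. However, weak mixing is a bound over all boundary conditions, and it fails whenever phases coexist. Under our assumption, rare configurations may impose another phase on a large region, and we know nothing about that phase. We must therefore control an average over boundary conditions, using only the decay of correlations in the given state.

We do this by induction on the scale. A long boundary offers many places at which the flow of information can be cut, and distant places are almost independent. On a straight boundary the number of such places is proportional to its length, which falls just short of giving exponential decay. We therefore give the tiles interlocking teeth at every scale. Square tiles still work in our argument, at the price of an arbitrarily small loss in the exponent.

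Other related work includes mixing within a phase for the Ising model~\cite{GS}, and qualitative results on conditioned Markov chains in filtering theory~\cite{vH}. The Markov entropy decomposition~\cite{PH} gives lower bounds on the free energy, and Ref.~\cite{Scalet} proves their convergence when effective interactions decay. The algorithms of Refs.~\cite{GK,MP,Briceno,ABMP} are deterministic and allow certain hard constraints. Our theorem does not subsume these two features.

Section~\ref{sec:summary} states the results, and Section~\ref{sec:marginals} collects inequalities for marginals. Section~\ref{sec:markov} proves approximate conditional independence. Section~\ref{sec:global} turns it into an exact solution of Kim's constraints. Section~\ref{sec:entropy} gives the algorithms, and Section~\ref{sec:discussion} lists limitations and open problems.

\section{Summary}\label{sec:summary}

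Each site $x\in\Z^2$ carries a spin $\sigma_x\in\{1,\ldots,q\}$. Distances are measured in the maximum norm. We identify a set of sites with the spins in it, write $AB$ for $A\cup B$, and use $H$ and $I$ for entropy and mutual information. The total variation distance is $\|P-P'\|$, and $\|P-P'\|_A$ is the distance between the marginals on $A$.

The Hamiltonian is $\sum_\square h_\square$, where the same real-valued function $h$ acts on every $2\times2$ plaquette $\square$. The temperature is absorbed into $h$. Grouping sites into blocks brings any periodic, finite-range, finite-valued interaction into this form, and makes any given periodic state translation invariant.

For a finite set $\Lambda$, let $\partial\Lambda$ be the set of sites at distance $1$ from it. Let $\gamma_\Lambda^\omega$ be the Gibbs distribution on $\Lambda$ with boundary condition $\omega$ on $\partial\Lambda$. A measure $\mu$ is a Gibbs state if, for every finite $\Lambda$, its conditional law on $\Lambda$ given all other spins is $\gamma_\Lambda^\sigma$. We refer to this as the Markov property. The free energy density is $f=-\lim_{N} N^{-2}\log\mathcal Z_N$, where $\mathcal Z_N$ is the partition function of an $N\times N$ box. The variational principle~\cite[Chapter 15]{Georgii} says that the energy and entropy per site of a periodic measure $\nu$ satisfy
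\begin{equation}
e(\nu)-s(\nu)\geq f,\qquad\text{with equality if $\nu$ is a Gibbs state.}
\label{eq:variational}
\end{equation}

\begin{definition}
A translation-invariant Gibbs state is \emph{clustering}, with constants $\Gamma\geq1$ and $\xi>0$, if
\begin{equation}
\boxed{I(A:B)\leq\Gamma\,|A|\,|B|\,e^{-d(A,B)/\xi}}
\label{eq:clustering}
\end{equation}
for all disjoint finite sets $A$ and $B$.
\end{definition}

This measures the correlation length by mutual information, in the spirit of Ref.~\cite{WVHC}. Weak mixing implies clustering, but clustering also occurs at phase coexistence. Examples are the plus state of the Ising model below its critical temperature, and the disordered state of the $q>4$ Potts model at its transition point.\footnote{Both follow by standard random-cluster couplings from the exponential decay proved in Refs.~\cite{BDC,DGHMT}. The examples are not used in our proofs.}

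From now on we fix $q$, $\Gamma$, $\xi$ and an upper bound $h_{\max}$ on $|h|$. The positive constants $c,C$ and those in $O(\cdot)$ depend only on these data, and on the parameter $\eta$ when it appears. The same holds for our tiles and algorithms.

A \emph{tile of scale} $\ell\geq2$ is a set of sites $T\subset[0,3\ell/2)^2$ whose translates $T_v=T+\ell v$, $v\in\Z^2$, partition the lattice. The square $[0,\ell)^2$ is an example. Tiles $T_u$ and $T_v$ are \emph{adjacent} if $|u-v|=1$ and \emph{separated} if $|u-v|\geq2$. Separated tiles are more than $\ell/2$ apart, so no plaquette meets both. Two unions of tiles are separated if each tile of one is separated from each tile of the other.

To formulate the ansatz, let the cluster $Q_{00}$ consist of the twenty tiles with $v\in\{0,\ldots,4\}\times\{0,\ldots,3\}$. Let $Q_{ij}$ be obtained by shifting the tile indices by $i(5,2)+j(-5,2)$. These clusters form a brick wall. The cluster $Q_{11}$ sits on top of $Q_{00}$, with $Q_{01}$ to their left and $Q_{10}$ to their right. Kim's constraints on a distribution $P$ over $\mathbf Q=Q_{00}Q_{10}Q_{01}Q_{11}$ are
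\begin{equation}
\boxed{
\begin{aligned}
\mathcal C_L:&\quad P[Q_{00}Q_{10}]=P[Q_{01}Q_{11}],\qquad P[Q_{00}Q_{01}]=P[Q_{10}Q_{11}],\\
\mathcal C_M:&\quad I(Q_{10}:Q_{01}\mid Q_{00})=I(Q_{10}:Q_{01}\mid Q_{11})=0,
\end{aligned}}
\label{eq:constraints}
\end{equation}
where marginals are compared after translation. Every plaquette can be moved into $\mathbf Q$ by a translation of the brick wall. Choose one representative in $\mathbf Q$ for each of the $20\ell^2$ classes of plaquettes, let $h_{\mathbf Q}$ be the sum of their energies, and set
\begin{equation}
\widetilde f(P)=\frac{1}{20\ell^2}\Big(\E_P[h_{\mathbf Q}]-H_P(Q_{11}\mid Q_{00}Q_{10}Q_{01})\Big).
\end{equation}
By Theorems 1 and 2 of Ref.~\cite{Kim}, any $P$ obeying Eq.~\eqref{eq:constraints} extends to every $N\times M$ array of clusters, and the maximum entropy per cluster tends to $H_P(Q_{11}\mid Q_{00}Q_{10}Q_{01})$. Hence $f\leq\widetilde f(P)$.

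\subsection{Main results}

Our first result is that correlations still decay after conditioning on tiles.

\begin{theorem}\label{thm:markov}
There are tiles $T^{(k)}$ of scales $\ell_k=\ell_0K^k$, $k\geq0$, with $K>1$, such that every clustering state satisfies
\begin{equation}
\boxed{I(A:B\mid Z)\leq C|A|\,e^{-c\ell_k}}
\end{equation}
whenever $A,B,Z$ are disjoint finite unions of tiles $T^{(k)}_v$ and $A$ is separated from $B$. For each $\eta\in(0,1)$, the same holds for a geometric sequence of square tiles, with $\ell_k^{1-\eta}$ in the exponent.
\end{theorem}

This is an entropy scaling law. Order the tiles of a finite union $A$ lexicographically. The chain rule gives
\begin{equation}
H(A)=\sum_{T_v\subset A}H\big(T_v\mid\text{earlier tiles of $A$ adjacent to }T_v\big)+O\big(|A|e^{-c\ell_k}\big).
\end{equation}
Each term depends only on which neighbors of $T_v$ lie in $A$. The entropy is thus a volume term plus a sum of local boundary terms, as hypothesized in Section 4.1 of Ref.~\cite{Kim}.

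Theorem~\ref{thm:markov} implies that $\mathcal C_M$ holds approximately. The upper bound $f\leq\widetilde f(P)$ requires it to hold exactly, and our second result provides this.

\begin{theorem}\label{thm:ansatz}
Suppose that $h$ has a clustering state $\mu$, and build the clusters from $T^{(k)}$. Then some $P$ obeying Eq.~\eqref{eq:constraints} satisfies $\|P-\mu\|_{\mathbf Q}\leq Ce^{-c\ell_k}$, and
\begin{equation}
\boxed{f\leq\min_{P\text{ obeying }\mathcal C_L,\,\mathcal C_M}\widetilde f(P)\leq f+Ce^{-c\ell_k}.}
\end{equation}
For the square tiles of Theorem~\ref{thm:markov}, both bounds hold with $\ell_k^{1-\eta}$ in the exponent.
\end{theorem}

In the next two theorems, time counts arithmetic operations on real numbers, including exponentials and logarithms, and biased coin flips where randomness is allowed.

\begin{theorem}\label{thm:algorithm}
There is a randomized algorithm that takes $h$ and $\epsilon\in(0,1/2)$ as input and runs in time $\epsilon^{-O(1)}$. If $h$ has a clustering state, its output is within $\epsilon$ of $f$ with probability at least $2/3$. Under the same assumption, for each $\eta>0$, a deterministic algorithm achieves this accuracy in time $\exp\big(O(\log^{1+\eta}(1/\epsilon))\big)$.
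\end{theorem}

These algorithms receive no description of the clustering state. If a rough description is available, it determines the whole state.

\begin{theorem}\label{thm:rigidity}
There are a finite box $\Omega_*$ and a number $\epsilon_*>0$ with the following property. Let $\mu$ be a clustering state of $h$. Given $h$ and any distribution $\lambda$ on $\Omega_*$ with $\|\lambda-\mu\|_{\Omega_*}\leq\epsilon_*$, a deterministic algorithm computes the marginal of $\mu$ on any fixed finite set to accuracy $\epsilon$, in time polynomial in $1/\epsilon$.

Moreover, $h$ has finitely many clustering states with the given constants $\Gamma$ and $\xi$, and at most countably many as these constants vary.
\end{theorem}

\section{Marginals}\label{sec:marginals}

This section contains the probabilistic tools. Unless another measure is indicated, all quantities refer to a clustering state $\mu$.

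Let $b=8h_{\max}+\log q$. Given the other spins, a spin takes each value with probability at least $e^{-b}$. Hence, for disjoint sets $A$ and $B$,
\begin{equation}
\mu(\sigma_A\mid\sigma_B)\geq e^{-b|A|}.
\label{eq:finite_energy}
\end{equation}
The same bound holds for every $\gamma_\Lambda^\omega$.

We often compare a distribution $P$ of $(X_1,\ldots,X_n)$ with a distribution $P'$ that draws the variables in order from kernels $k_i$. Replacing the conditional laws of $P$ by these kernels one at a time, starting from the last, gives
\begin{equation}
\|P-P'\|\leq\sum_i\E_P\big\|P(X_i\in\cdot\mid X_1,\ldots,X_{i-1})-k_i(\cdot\mid X_1,\ldots,X_{i-1})\big\|.
\label{eq:sequential}
\end{equation}

It is convenient to measure conditional dependence in total variation:
\begin{equation}
\Delta(X:Y\mid Z)=\E\big\|P_{X|YZ}-P_{X|Z}\big\|=\big\|P_{XYZ}-P_{X|Z}P_{Y|Z}P_Z\big\|.
\end{equation}
This quantity is symmetric in $X$ and $Y$, and cannot decrease when either is enlarged. It satisfies
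\begin{align}
\Delta(XW:Y\mid Z)&\leq\Delta(W:Y\mid Z)+\Delta(X:Y\mid ZW),\label{eq:chain}\\
\Delta(X:Y\mid ZW)&\leq2\Delta(X:YW\mid Z).\label{eq:recondition}
\end{align}
The first inequality is a case of Eq.~\eqref{eq:sequential}. For the second, compare both $P_{X|YZW}$ and $P_{X|ZW}$ with $P_{X|Z}$.

Pinsker's inequality and Eq.~\eqref{eq:clustering} give
\begin{equation}
\Delta(A:B)\leq\Gamma|A||B|\,e^{-d(A,B)/(2\xi)}.
\label{eq:mixing}
\end{equation}
Conversely, $I(A:B\mid Z)\leq2b|A|\,\Delta(A:B\mid Z)$. To see this, consider $\log(\mu_{A|BZ}/\mu_{A|Z})$, whose absolute value is at most $b|A|$. Its expectation is $I(A:B\mid Z)$ under $\mu$ and is nonpositive under $\mu_{A|Z}\mu_{BZ}$.

Define the \emph{Markov defect} of a tile by
\begin{equation}
\delta(T)=\sup_{B,Z}\Delta(T:B\mid Z).
\end{equation}
The supremum is over disjoint finite unions $B,Z$ of tiles other than $T$, with $B$ separated from $T$. Now let $A,B,Z$ be disjoint finite unions of tiles, where $A$ has $j$ tiles and is separated from $B$. Translation invariance and the chain rules for $\Delta$ and $I$ give
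\begin{equation}
\Delta(A:B\mid Z)\leq j\,\delta(T),\qquad I(A:B\mid Z)\leq2b|A|\,\delta(T).
\label{eq:defect}
\end{equation}

The last tool bounds the dependence between the ends of a Markov chain. It requires no contraction that is uniform over states. The proof exchanges parts of two independent copies, an idea familiar from disagreement percolation~\cite{vdB}.

\begin{lemma}\label{lem:swap}
Let $X_0,\ldots,X_n$ be a Markov chain on finite state spaces in which every path has positive probability. Let
\[
0\leq t_1^-<t_1^+\leq t_2^-<t_2^+\leq\cdots<t_m^+\leq n.
\]
For each $i$, let $Y_i$ be a finite-valued random variable given which $X_{t_i^-}$ and $X_{t_i^+}$ are independent. Let $p_i(\cdot\mid x,y)$ be the law of $Y_i$ given $X_{t_i^-}=x$ and $X_{t_i^+}=y$. For an independent copy $X'$ of the chain, put
\[
o_i=1-\big\|p_i(\cdot\mid X_{t_i^-},X_{t_i^+})-p_i(\cdot\mid X'_{t_i^-},X'_{t_i^+})\big\|.
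\]
Then
\begin{equation}
\boxed{\Delta(X_0:X_n)\leq\E\prod_{i=1}^m(1-o_i^2).}
\end{equation}
\end{lemma}

\begin{proof}
Keep only the times $0$, $n$ and $t_i^\pm$. Let $\pi_i$ be the transition matrix from $t_i^-$ to $t_i^+$, and let $(x,y)$ and $(x',y')$ be the values of the two copies at these times. The joint law of the copies contains the factor
\[
w_i=\pi_i(x,y)\pi_i(x',y').
\]
Exchanging $y$ and $y'$ turns it into $w_i^*=\pi_i(x,y')\pi_i(x',y)$.

The assumption on $Y_i$ lets us write $\pi_i(x,y)=\sum_z\alpha(x,z)\beta(z,y)$, with $p_i(z\mid x,y)=\alpha(x,z)\beta(z,y)/\pi_i(x,y)$. By the Cauchy--Schwarz inequality,
\[
\sqrt{w_i^*}\geq\sum_z\sqrt{\alpha(x,z)\beta(z,y')\alpha(x',z)\beta(z,y)}
=\sqrt{w_i}\sum_z\sqrt{p_i(z\mid x,y)p_i(z\mid x',y')}\geq\sqrt{w_i}\,o_i.
\]
Put $u_i=\min(w_i,w_i^*)$ and $r_i=w_i-u_i$. Then $0\leq r_i\leq(1-o_i^2)w_i$, and
\[
\prod_iw_i=\prod_ir_i+\sum_{k=1}^m\Big(\prod_{i<k}r_i\Big)u_k\Big(\prod_{i>k}w_i\Big).
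\]
Multiplying by the remaining factors of the joint law splits that law into $m+1$ nonnegative measures. The measure containing $u_k$ is invariant under exchanging the two copies at all times from $t_k^+$ onward. It therefore gives the same marginal to $(X_0,X_n)$ and to $(X_0,X'_n)$. The distance between the laws of these two pairs is $\Delta(X_0:X_n)$. It is at most the mass of the measure containing $\prod_ir_i$, which is at most $\E\prod_i(1-o_i^2)$.
\end{proof}

\section{Markovian marginals}\label{sec:markov}

We now bound the Markov defect. We first reduce the defect of a large tile to a one-dimensional problem along its boundary. We use this reduction once to find a scale with a small defect, and then repeatedly to make the defect decay.

\subsection{From small tiles to large tiles}

Fix a tile $T$ of scale $\ell$. We call its translates \emph{cells} and identify the cell $T_v$ with $v$. Let $K$ be a multiple of $32$. If $\mathcal D\subset[0,9K/8)^2$ contains exactly one point of each residue class modulo $K\Z^2$, then
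\[
T'=\bigcup_{v\in\mathcal D}T_v
\]
is a tile of scale $Kℓ$. We call its translates \emph{large tiles}. We use two choices of $\mathcal D$, each with an associated integer $n$ divisible by $4$.
\begin{itemize}
\item The \emph{square} is $\mathcal D=[0,K)^2$, with $n=K$.
\item The \emph{comb} has $n=K^2/256$. Let $J$ be the set of integers $y\in[K/4,3K/4)$ with $\lfloor y/4\rfloor$ even. Start from $[0,K)^2$, shift the subset $[0,K/8)\times J$ by $(K,0)$, and shift the subset $J\times[0,K/8)$ by $(0,K)$.
\end{itemize}
Neighboring combs interlock through teeth of width $4$ and length $K/8$.

Let $R$ be the ring of sixteen large tiles $T'_v$ with $|v|=2$. We claim that
\begin{equation}
\delta(T')\leq2\max_Z\Delta(T':R\mid Z),
\label{eq:ring}
\end{equation}
where $Z$ ranges over unions of large tiles adjacent to $T'$. Indeed, take $B,Z_1$ as in the definition of $\delta(T')$, and let $Z$ consist of the tiles of $Z_1$ adjacent to $T'$. By Eq.~\eqref{eq:recondition},
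\[
\Delta(T':B\mid Z_1)\leq2\Delta\big(T':B\cup(Z_1\setminus Z)\cup R\mid Z\big).
\]
The right side equals $2\Delta(T':R\mid Z)$ by the Markov property.

Fix such a $Z$. Let $U$ be the union of the nine large tiles inside $R$, with $Z$ removed. Let $G$ consist of the cells of $U$ adjacent to a cell outside $U$, and let $W=U\setminus G$. Thus $G$ is a boundary layer, and $W$ is separated from $ZR$ as a union of cells. Regard $G$ as a graph in which adjacent cells are joined. Let $G_j$ be the set of its cells at graph distance $j$ from $G_0=G\cap T'$. Some of these sets may be empty.

\begin{lemma}\label{lem:geometry}
There are absolute constants $S$ and $\kappa>0$ such that the following holds for both choices of $\mathcal D$.
\begin{enumerate}
\item[(i)] No cell of $G_0,\ldots,G_{n-1}$ is adjacent to a cell of $R$.
\item[(ii)] There are $m=\lceil\kappa n\rceil$ indices $j_1<\cdots<j_m$ in $\{2,6,\ldots,n-2\}$ such that each block $B_i=G_{j_i-1}G_{j_i}G_{j_i+1}$ has at most $S$ cells, and the sets $N_i$ are pairwise separated. Here $N_i$ consists of the cells outside $B_i$ that are adjacent to a cell of $B_i$.
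\end{enumerate}
\end{lemma}

\begin{proof}
For the square, a cell adjacent to $R$ is at least $K$ steps from $T'$, which gives (i).

For the comb, consider a path in $G$ from $T'$ to a cell adjacent to $R$. It starts in $[0,9K/8)^2$ and ends with one coordinate at least $2K-1$ or at most $-7K/8$. By symmetry, assume that this is the vertical coordinate $y$. The path then crosses one of the two bands $y\in\pm K+[K/4,3K/4)$.

This band consists of $K/8$ groups of four rows, which alternate between $y\bmod K\in J$ and $y\bmod K\notin J$. Every cell of $G$ is adjacent to a cell of another large tile. In the two middle rows of a group, this forces
\[
x\bmod K\in\{K/8-1,\,K/8\}\quad\text{if }y\bmod K\in J,
\qquad x\bmod K\in\{K-1,\,0\}\quad\text{otherwise}.
\]
Between its first visits to the middle rows of consecutive groups, the path therefore takes at least $K/8-1$ steps. Its length is at least $(K/8-1)^2\geq K^2/256$. This proves (i).

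The set $G$ has at most $36K$ cells for the square and at most $9K^2$ for the comb. In both cases it has at most $2304n$. The $n/4$ candidate blocks are disjoint, so at least $n/8$ of them have at most $S=8\cdot2304$ cells. Say that two of these conflict if they contain cells whose indices are at distance at most $3$. Each conflicts with at most $49S$ others. A greedy choice gives at least $n/(400S)$ blocks without conflicts, and their sets $N_i$ are separated. Take $\kappa=1/(400S)$.
\end{proof}

By Eq.~\eqref{eq:mixing}, any two separated unions of cells $A,B\subset UZR$ satisfy
\begin{equation}
\Delta(A:B)\leq\zeta:=\Gamma(5K\ell)^4e^{-\ell/(4\xi)}.
\label{eq:zeta}
\end{equation}
For each $i$, let $Y_i\subset G_{j_i}$ be any set of sites containing all sites of $G_{j_i}$ at distance $1$ from $G_{j_i-1}$. Let $\sigma$ and $\sigma'$ be two samples of $\mu$ that agree on $ZW$ and are independent given their common value there. Define
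\begin{equation}
o_i=1-\big\|\gamma_{B_i}^\sigma-\gamma_{B_i}^{\sigma'}\big\|_{Y_i}.
\label{eq:overlap}
\end{equation}

\begin{proposition}\label{prop:reduction}
With these choices made for each $Z$,
\begin{equation}
\boxed{\delta(T')\leq4\zeta+2\max_Z\E\prod_{i=1}^m(1-o_i^2).}
\end{equation}
\end{proposition}

\begin{proof}
Since $T'\subset WG_0$, Eqs.~\eqref{eq:chain}, \eqref{eq:recondition} and~\eqref{eq:zeta} give
\[
\Delta(T':R\mid Z)\leq\Delta(W:R\mid Z)+\Delta(G_0:R\mid ZW)\leq2\zeta+\Delta(G_0:R\mid ZW).
\]
By Lemma~\ref{lem:geometry}(i), the boundary of $G_0\cdots G_{j-1}$ lies in $G_jZW$ for each $j\leq n$. Given $ZW$, the sequence $G_0,\ldots,G_n,R$ is therefore a Markov chain, and $\Delta(G_0:R\mid ZW)\leq\Delta(G_0:G_n\mid ZW)$. All paths of this chain have positive probability by Eq.~\eqref{eq:finite_energy}.

We apply Lemma~\ref{lem:swap} for each value of $ZW$, with $t_i^\pm=j_i\pm2$. The boundary of $G_0\cdots G_{j_i-1}$ lies in $Y_iZW$, so $Y_i$ makes $G_{j_i-2}$ and $G_{j_i+2}$ conditionally independent. Also,
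\begin{equation}
\partial B_i\subset N_i\subset G_{j_i-2}G_{j_i+2}ZW.
\label{eq:neighbors}
\end{equation}
Hence the law $p_i$ in the lemma is the marginal of $\gamma_{B_i}^\sigma$ on $Y_i$, and the overlaps there are those of Eq.~\eqref{eq:overlap}. Average over $ZW$ and use Eq.~\eqref{eq:ring}.
\end{proof}

\subsection{The first scale}

To start the induction, we use thin sets $Y_i$ and very many blocks. The number of blocks compensates for the small probability that two samples agree at the ends of $Y_i$. A similar balance appears under weak mixing in Ref.~\cite{Ott}.

\begin{lemma}\label{lem:start}
There are integers $L\to\infty$ along which $\delta([0,L)^2)\to0$, uniformly over clustering states.
\end{lemma}

\begin{proof}
Take square cells of side $\ell$, the square choice of $\mathcal D$, and
\[
K=32\lceil e^{\ell^{3/4}}\rceil,\qquad r=\lfloor\sqrt\ell\rfloor.
\]
Then $T'$ is a square of side $L=K\ell$, and $\zeta\to0$ as $\ell\to\infty$. Let $Y_i$ consist exactly of the sites of $G_{j_i}$ at distance $1$ from $G_{j_i-1}$.

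Every site of $Y_i$ lies on a side of its cell. Let $Y_i^{\rm end}$ consist of those at distance less than $r$ from a corner of their cell, and let $Y_i^{\rm mid}$ be the rest. Then $|Y_i^{\rm end}|\leq8Sr$. A site of $Y_i^{\rm mid}$ lies on a side shared by two cells of $B_i$, and the ball of radius $r$ around it lies in those two cells. Thus $d(Y_i^{\rm mid},\partial B_i)>r$. For $g_i(\sigma)=\|\gamma_{B_i}^\sigma-\mu\|_{Y_i^{\rm mid}}$, Eq.~\eqref{eq:mixing} gives
\[
\E g_i=\Delta(Y_i^{\rm mid}:\partial B_i)\leq\alpha:=8\Gamma S^2\ell^4e^{-r/(2\xi)}.
\]

The expected number of indices with $g_i(\sigma)>1/4$ is at most $4\alpha m$. The probability that there are more than $m/4$ is therefore at most $16\alpha$, and the same holds for $\sigma'$. With probability at least $1-32\alpha$, at least $m/2$ indices have both $g_i(\sigma)\leq1/4$ and $g_i(\sigma')\leq1/4$.

For such an index, the two laws of $Y_i^{\rm mid}$ are within distance $1/2$. Given any value of $Y_i^{\rm mid}$, both assign probability at least $e^{-8bSr}$ to the event that all spins in $Y_i^{\rm end}$ equal $1$. Hence $o_i\geq\frac12e^{-8bSr}$. Proposition~\ref{prop:reduction} now gives
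\[
\delta(T')\leq4\zeta+64\alpha+2\exp\Big(-\frac m8\,e^{-16bSr}\Big).
\]
Since $m\geq\kappa e^{\ell^{3/4}}$, all three terms tend to zero.
\end{proof}

\subsection{The induction}

Once the defect of the cells is small, each overlap $o_i$ is usually close to one. We can then keep $K$ fixed.

\begin{lemma}\label{lem:step}
If $S\delta(T)\leq1$, then
\begin{equation}
\boxed{\delta(T')\leq4\zeta+2\cdot4^m\Big[\big(S\delta(T)\big)^{m/2}+m\zeta\Big].}
\end{equation}
\end{lemma}

\begin{proof}
This time take $Y_i=G_{j_i}$. Let $V_i=N_i\cap ZW$ and
\[
g_i(\sigma)=\big\|\gamma_{B_i}^\sigma-\mu(\cdot\mid\sigma_{V_i})\big\|_{Y_i}.
\]
This is a function of the spins in $N_i$ with values in $[0,1]$. By Eq.~\eqref{eq:neighbors}, the set $N_i\setminus V_i$ lies in $G_{j_i-2}G_{j_i+2}$, so it is separated from $Y_i$. Equation~\eqref{eq:defect} gives
\[
\E g_i=\Delta(Y_i:N_i\setminus V_i\mid V_i)\leq S\delta(T).
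\]
The sets $N_i$ are pairwise separated. Removing one factor at a time with Eq.~\eqref{eq:zeta}, we find for every set $\mathcal I$ of indices that
\begin{equation}
\E\prod_{i\in\mathcal I}g_i(\sigma)\leq\big(S\delta(T)\big)^{|\mathcal I|}+m\zeta.
\label{eq:product}
\end{equation}

Since $\sigma$ and $\sigma'$ agree on $V_i$, the triangle inequality gives $1-o_i^2\leq2\big(g_i(\sigma)+g_i(\sigma')\big)$. Expand the product of these bounds into $2^m$ terms. In each term, at least $m/2$ factors involve the same sample. Bound the other factors by $1$ and apply Eq.~\eqref{eq:product} to that sample, whose law is $\mu$. Proposition~\ref{prop:reduction} gives the claim.
\end{proof}

The lemma explains the choice of the comb. One step multiplies the scale by $K$ and raises the defect to the power $m/2$. For the square, $m$ is a small multiple of $K$. For the comb it is a multiple of $K^2$, which is enough to sustain exponential decay.

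\begin{proposition}\label{prop:decay}
There are tiles $T^{(k)}$ of scales $\ell_k=\ell_0K^k$ with $\delta(T^{(k)})\leq e^{-c\ell_k}$ for every clustering state. For each $\eta\in(0,1)$, there is a geometric sequence of square tiles with $\delta(T^{(k)})\leq e^{-c\ell_k^{1-\eta}}$.
\end{proposition}

\begin{proof}
For the first claim, use the comb and put $M=K$. For the second, use the square and put $M=K^{1-\eta}$. In either case, fix $K$ so large that $m\geq4M$. Starting from a square $T^{(0)}$ of side $\ell_0$, construct $T^{(k+1)}$ from $T^{(k)}$ as above, and write $\delta_k=\delta(T^{(k)})$. By Lemma~\ref{lem:step}, there is a constant $C_1\geq S^{2M}$, independent of $\ell_0$, such that
\begin{equation}
\delta_{k+1}\leq C_1\big(\delta_k^{2M}+e^{-\ell_k/(5\xi)}\big).
\label{eq:recursion}
\end{equation}
If $S\delta_k>1$, this holds because $\delta_{k+1}\leq1$.

Let $a=\log(2C_1)$. By Lemma~\ref{lem:start}, we can choose $\ell_0\geq10\xi aK$ with $\delta_0\leq e^{-a}$. Suppose that $\delta_k\leq e^{-aM^k}$. Since $M\leq K$, both terms in parentheses in Eq.~\eqref{eq:recursion} are at most $e^{-2aM^{k+1}}$. Therefore
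\[
\delta_{k+1}\leq e^{a-2aM^{k+1}}\leq e^{-aM^{k+1}}.
\]
Finally, $M^k$ equals $\ell_k/\ell_0$ in the first case and $(\ell_k/\ell_0)^{1-\eta}$ in the second.
\end{proof}

Together with Eq.~\eqref{eq:defect}, this proves Theorem~\ref{thm:markov}.

\section{Global consistency}\label{sec:global}

We next modify $\mu$ so that $\mathcal C_M$ holds exactly. To preserve $\mathcal C_L$, we construct a measure $\nu$ on the whole lattice that is invariant under translations of the brick wall. The construction works for any tile $T$, and we write $\delta=\delta(T)$.

Rows and columns now refer to tile indices. We divide the tiles into three kinds of groups. A \emph{strip} is a pair of infinite columns $\{5i-1,5i\}$. A \emph{bridge} is a translate, along the brick wall, of $\{1,2,3\}\times\{3,4\}$. A \emph{center} is a translate of $\{1,2,3\}\times\{1,2\}$. Write $a=(a_1,a_2,a_3)$ and $d=(d_1,d_2,d_3)$ for the lower and upper rows of a bridge. Write $u$ and $v$ for the four adjacent strip tiles on its left and on its right; see Fig.~\ref{fig:bridge}.

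\begin{figure}[h]
\[
\begin{array}{r|c|ccc|c|}
\cline{2-6}
 &\cdot&\cdot&\cdot&\cdot&\cdot\\
Q_{11}&\cdot&\circ&\circ&\circ&\cdot\\
 &u&\circ&\circ&\circ&v\\
 &u&d_1&d_2&d_3&v\\ \cline{2-6}
 &u&a_1&a_2&a_3&v\\
 &u&\circ&\circ&\circ&v\\
Q_{00}&\cdot&\circ&\circ&\circ&\cdot\\
 &\cdot&\cdot&\cdot&\cdot&\cdot\\ \cline{2-6}
\end{array}
\]
\caption{The bridge between $Q_{00}$ and $Q_{11}$. Each entry is one tile, and circles mark the centers.}
\label{fig:bridge}
\end{figure}

Define two probability kernels:
\begin{equation}
\begin{aligned}
p^-(a\mid u,v)&=\mu(a_2)\,\mu(a_1\mid a_2,u)\,\mu(a_3\mid a_2,v),\\
p^+(d\mid u,v)&=\mu(d_2)\,\mu(d_1\mid d_2,u)\,\mu(d_3\mid d_2,v).
\end{aligned}
\label{eq:halves}
\end{equation}
For a fixed output, each is a function of $u$ times a function of $v$. Choose a coupling $p(a,d\mid u,v)$ of these kernels such that
\begin{equation}
\|p-\mu(\cdot\mid u,v)\|_{ad}\leq\|p^--\mu(\cdot\mid u,v)\|_a+\|p^+-\mu(\cdot\mid u,v)\|_d.
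\label{eq:coupling}
\end{equation}
To obtain one, draw $(a,d)$ from $\mu(\cdot\mid u,v)$, and then correct $a$ and $d$ separately by optimal couplings.

The measure $\nu$ is generated in three steps.
\begin{enumerate}
\item Draw the strips independently, each from its marginal under $\mu$.
\item Given the strips, draw the bridges independently from $p$.
\item Draw each center independently from its Gibbs distribution given the surrounding tiles. These all belong to the same cluster as the center.
\end{enumerate}
Let $P$ be the marginal of $\nu$ on $\mathbf Q$.

\begin{lemma}\label{lem:exact}
The distribution $P$ satisfies Eq.~\eqref{eq:constraints}, and $\|P-\mu\|_{\mathbf Q}\leq C\delta$.
\end{lemma}

\begin{proof}
The constraint $\mathcal C_L$ follows from the periodicity of $\nu$. Let $\sigma_{\rm left}$ be the configuration in the columns $\leq0$, and $\sigma_{\rm right}$ the configuration in the columns $\geq4$. They are generated from disjoint sets of strips using independent randomness, so they are independent.

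Fix a configuration $x$ of $Q_{00}$, and consider its probability given $(\sigma_{\rm left},\sigma_{\rm right})$. This probability is a product of five factors. Two are the indicators that columns $0$ and $4$ agree with $x$. One is $p^-$ for the bridge above, and one is $p^+$ for the bridge below. The last is the probability of the center, which depends only on $x$. By Eq.~\eqref{eq:halves}, the product has the form
\[
\phi_x(\sigma_{\rm left})\,\psi_x(\sigma_{\rm right}).
\]
The two sides therefore remain independent given $Q_{00}$. The same argument applies to $Q_{11}$. Since $Q_{01}$ lies on the left and $Q_{10}$ on the right, $\mathcal C_M$ follows.

To bound the distance, keep the bridges and centers that meet $\mathbf Q$. Also keep the strip tiles that lie in $\mathbf Q$ or are adjacent to a kept bridge. The number of kept tiles is an absolute constant. We apply Eq.~\eqref{eq:sequential}, with expectations under $\mu$, to the strips, then the bridges, then the centers.

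Different strips are separated, so each contributes $O(\delta)$ by Eq.~\eqref{eq:defect}. For a bridge, the earlier adjacent tiles are exactly $u$ and $v$. Dropping the other earlier tiles from the conditioning costs at most $6\delta$. Moreover, Eq.~\eqref{eq:sequential} gives
\[
\E\|p^--\mu(\cdot\mid u,v)\|_a\leq\Delta(a_2:uv)+\Delta(a_1:v\mid a_2u)+\Delta(a_3:a_1u\mid a_2v)\leq3\delta,
\]
and likewise for $p^+$. By Eq.~\eqref{eq:coupling}, each bridge contributes at most $12\delta$ in total. The centers contribute nothing, by the Markov property.
\end{proof}

\section{Entropy}\label{sec:entropy}

We can now evaluate the ansatz. Apply the chain rule to the clusters $Q_{ij}$ in lexicographic order. Since conditioning reduces entropy,
\[
20\ell^2s(\mu)\leq H_\mu(Q_{11}\mid Q_{00}Q_{10}Q_{01}).
\]
By Eq.~\eqref{eq:variational}, the marginal of $\mu$ on $\mathbf Q$ therefore satisfies $\widetilde f(\mu_{\mathbf Q})\leq f$.

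Let $P$ be as in Lemma~\ref{lem:exact}, and put $t=\|P-\mu\|_{\mathbf Q}$. The two energies per site differ by at most $2h_{\max}t$. By Fano's inequality, applied to an optimal coupling, the two entropies of any $A\subset\mathbf Q$ differ by at most
\[
t|A|\log q-t\log t-(1-t)\log(1-t).
\]
Consequently,
\begin{equation}
f\leq\widetilde f(P)\leq f+C\sqrt{\delta(T)}.
\end{equation}
With Proposition~\ref{prop:decay}, this proves Theorem~\ref{thm:ansatz}.

\subsection{Computing the free energy density}

The distribution $P$ was built from $\mu$, which an algorithm does not know. We replace $\mu$ by the Gibbs distribution in a box and try every boundary condition. For this purpose we use a simpler trial state, which also has an exact local formula for its entropy. It is assembled in a fixed number of layers, in the spirit of Ref.~\cite{BK}.

Fix a tile $T$ of scale $\ell$. Color $T_v$ by $v\bmod2$ and order the four colors. Let $\pa(v)$ be the union of the tiles adjacent to $T_v$ that have an earlier color. We call these the parents of $T_v$. Put
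\[
\Omega=\bigcup_{v\in\{-1,0,1,2\}^2}T_v,\qquad\Lambda=[-2\ell,5\ell)^2.
\]
A distribution $\lambda$ on $\Omega$ defines kernels $\lambda(\sigma_{T_v}\mid\sigma_{\pa(v)})$ for $v\in\{0,1\}^2$, chosen arbitrarily where the condition has probability zero. Extend them periodically. Drawing all tiles from these kernels, one color after another, defines a periodic measure $\nu_\lambda$.

\begin{lemma}\label{lem:network}
If $A$ is a union of $j$ tiles, then
\[
\|\nu_\lambda-\mu\|_A\leq49j\big(\delta(T)+2\|\lambda-\mu\|_\Omega\big).
\]
\end{lemma}

\begin{proof}
The ancestors of $T_v$ have indices within distance $3$ of $v$. Thus $A$ and its ancestors comprise at most $49j$ tiles. Apply Eq.~\eqref{eq:sequential} to them in order of color. An earlier tile that is not a parent of $T_v$ is separated from it, so dropping all such tiles from the conditioning costs at most $\delta(T)$. Replacing the resulting kernel of $\mu$ by that of $\lambda$ costs, after translation to $v\in\{0,1\}^2$,
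\[
\big\|\mu_{T_v\cup\pa(v)}-\mu_{\pa(v)}\lambda_{T_v|\pa(v)}\big\|
\leq\|\mu-\lambda\|_{T_v\cup\pa(v)}+\|\mu-\lambda\|_{\pa(v)}\leq2\|\lambda-\mu\|_\Omega.\qedhere
\]
\end{proof}

For a boundary condition $\omega$ on $\partial\Lambda$, let $\lambda_\omega$ be the marginal of $\gamma_\Lambda^\omega$ on $\Omega$. Since $d(\Omega,\partial\Lambda)>\ell$, Eq.~\eqref{eq:mixing} gives
\begin{equation}
\E_{\omega\sim\mu}\|\lambda_\omega-\mu\|_\Omega=\Delta(\Omega:\partial\Lambda)\leq Ce^{-\ell/(3\xi)}.
\label{eq:typical}
\end{equation}
Define
\begin{equation}
\Phi_\omega(\sigma)=\frac1{4\ell^2}\Big(\sum_\square h_\square(\sigma)+\sum_{v\in\{0,1\}^2}\log\lambda_\omega(\sigma_{T_v}\mid\sigma_{\pa(v)})\Big),
\qquad F(\omega)=\E_{\nu_{\lambda_\omega}}\Phi_\omega.
\end{equation}
The first sum runs over the plaquettes whose lower left corner lies in one of the four tiles with $v\in\{0,1\}^2$. The function $\Phi_\omega$ depends only on the spins in $\Omega$, and $|\Phi_\omega|\leq h_{\max}+b$ by Eq.~\eqref{eq:finite_energy}.

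\begin{proposition}\label{prop:search}
For every $h$ and every $\omega$, we have $F(\omega)\geq f$. If $h$ has a clustering state, then
\begin{equation}
\boxed{f\leq\min_\omega F(\omega)\leq f+C\big(\delta(T)+e^{-\ell/(3\xi)}\big).}
\label{eq:search}
\end{equation}
\end{proposition}

\begin{proof}
Write $\nu=\nu_{\lambda_\omega}$. On a finite set of tiles that contains all its ancestors, $\nu$ is the product of its kernels. Its entropy there is minus the sum of the expected logarithms of the kernels. A large box of tiles differs from such a set only in a boundary layer. Hence $F(\omega)=e(\nu)-s(\nu)\geq f$.

On the same sets, nonnegativity of relative entropy gives $H_\mu\leq-\E_\mu\log\nu$. Passing to densities, we obtain
\[
\E_\mu\Phi_\omega\leq e(\mu)-s(\mu)=f.
\]
Therefore $F(\omega)\leq f+2(h_{\max}+b)\|\nu-\mu\|_\Omega$. Choose an $\omega$ for which $\|\lambda_\omega-\mu\|_\Omega$ is at most the average in Eq.~\eqref{eq:typical}, and apply Lemma~\ref{lem:network}.
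\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
Use the first sequence of tiles in Proposition~\ref{prop:decay}. Because its scales form a geometric sequence, some $\ell=O(\log(1/\epsilon))$ makes the error in Eq.~\eqref{eq:search} at most $\epsilon/2$. There are $e^{O(\ell)}$ boundary conditions $\omega$.

Every conditional probability of $\lambda_\omega$ is a ratio of two partition functions on $\Lambda$ with some spins fixed. The transfer matrix computes these in time $e^{O(\ell)}$, whatever the shape of the fixed set. We can therefore sample $\nu_{\lambda_\omega}$ on $\Omega$ and its ancestors, one spin at a time, and evaluate $\Phi_\omega$, in total time $e^{O(\ell)}$.

Take $O(\ell/\epsilon^2)$ independent samples for each $\omega$. By Hoeffding's inequality and a union bound, with probability at least $2/3$ every sample mean is within $\epsilon/2$ of the corresponding $F(\omega)$. Output the smallest sample mean. The total time is $e^{O(\ell)}/\epsilon^2=\epsilon^{-O(1)}$.

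For the deterministic algorithm, use square tiles. Call the outermost layer of sites in a tile its \emph{rim}, and the rest its interior. By the Markov property, each kernel of $\lambda_\omega$ first draws a rim given the rims of the parents, and then draws the interior from its Gibbs distribution. The logarithm of this last probability, added to the energy of the plaquettes meeting the interior, is minus the logarithm of a partition function that depends only on the rim. Thus $\Phi_\omega$ is a function of rim spins alone.

It follows that $F(\omega)$ is a sum over the $e^{O(\ell)}$ rim configurations of $\Omega$ and its ancestors, and each term is computable in time $e^{O(\ell)}$. Apply Proposition~\ref{prop:decay} with $\eta/(1+\eta)$ in place of $\eta$. Then $\ell=O(\log^{1+\eta}(1/\epsilon))$ suffices.
\end{proof}

\subsection{Reconstructing a phase from one marginal}

The same construction improves a rough marginal. We use it to generate boundary conditions for a larger box. Most of them are typical of the phase, and a typical boundary condition gives an exponentially accurate marginal inside the box.

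\begin{proof}[Proof of Theorem~\ref{thm:rigidity}]
Use the square tiles of Proposition~\ref{prop:decay} with $\eta=1/2$. Let $\Omega_k$ and $\Lambda_k$ be the boxes defined above at scale $\ell_k$, and put $\epsilon_k=e^{-\ell_k/(4\xi)}$. Call a boundary condition $\omega$ on $\partial\Lambda_k$ \emph{accurate} if $\|\lambda_\omega-\mu\|_{\Omega_k}\leq\epsilon_k$.

The set $\partial\Lambda_{k+1}$ lies in the rims of $j=28K+4$ tiles of scale $\ell_k$. Put $\epsilon_*=1/(2000j)$. By Proposition~\ref{prop:decay}, Eq.~\eqref{eq:typical} and Markov's inequality, we can choose $k_*$ such that, for all $k\geq k_*$,
\[
49j\,\delta(T^{(k)})\leq\frac1{20},\qquad3\epsilon_k\leq\epsilon_*,\qquad
\mu(\sigma_{\partial\Lambda_k}\text{ is accurate})\geq\frac9{10}.
\]
Let $\Omega_*=\Omega_{k_*}$.

Suppose that we have a distribution $\lambda^{(k)}$ within $\epsilon_*$ of $\mu$ on $\Omega_k$. By Lemma~\ref{lem:network}, the measure $\nu=\nu_{\lambda^{(k)}}$ is within $1/10$ of $\mu$ on $\partial\Lambda_{k+1}$. It therefore gives probability at least $4/5$ to the accurate boundary conditions there. Choose the first $\omega$, in a fixed order, for which
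\begin{equation}
\nu\big\{\omega':\|\lambda_\omega-\lambda_{\omega'}\|_{\Omega_{k+1}}\leq2\epsilon_{k+1}\big\}>\frac12,
\label{eq:vote}
\end{equation}
and set $\lambda^{(k+1)}=\lambda_\omega$. Every accurate $\omega$ passes this test, so a choice exists. Conversely, if $\omega$ passes, the set in Eq.~\eqref{eq:vote} contains an accurate $\omega'$. Hence
\begin{equation}
\boxed{\|\lambda^{(k+1)}-\mu\|_{\Omega_{k+1}}\leq3\epsilon_{k+1}\leq\epsilon_*.}
\end{equation}
Starting from $\lambda^{(k_*)}=\lambda$, we can repeat this step indefinitely.

The first step takes constant time. In each later step, the law of $\partial\Lambda_{k+1}$ under $\nu$ is obtained by summing over the rims of a bounded number of tiles. The distance in Eq.~\eqref{eq:vote} equals the distance between the marginals on the rims in $\Omega_{k+1}$, because both distributions fill the interiors in the same way. A step therefore takes time $e^{O(\ell_k)}$. The boxes $\Omega_k$ exhaust the lattice, and accuracy $\epsilon$ on a fixed set is reached at $\ell_k=O(\log(1/\epsilon))$. The transfer matrix then gives the required marginal in polynomial time.

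The procedure depends only on $h$ and $\lambda$. If two clustering states are within $\epsilon_*$ on $\Omega_*$, start it from the marginal of one of them. The resulting sequence converges to both states, so they are equal. Distinct clustering states thus give points more than $\epsilon_*$ apart in the compact simplex of distributions on $\Omega_*$, and there are finitely many of them. A union over integer values of $\Gamma$ and $\xi$ proves the last claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

For two-dimensional classical models with finite-range, finite-valued interactions, one clustering phase is enough to justify the exactly solvable ansatz and to compute the free energy density in randomized polynomial time. The argument never needs to identify that phase. A boundary condition that selects an unstable phase still gives a valid upper bound, so it does no harm when we minimize.

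The results are asymptotic. The factor $K$, the first scale $\ell_0$ and the degree of the polynomial are very large in our proof, and we make no claim of practical efficiency. Finite energies are essential to our proof of Lemma~\ref{lem:start}, so hard constraints and zero temperature are not covered. The dimension enters through Lemma~\ref{lem:geometry}, where a boundary layer is cut by a bounded number of cells.

Several questions remain. We do not know whether square tiles always have an exponentially small Markov defect in a clustering state. A positive answer would make the deterministic algorithm of Theorem~\ref{thm:algorithm} polynomial. We also do not know whether Eq.~\eqref{eq:clustering} can be replaced by exponential decay of covariances. Finally, our upper bounds hold for every model, but their accuracy depends on a promise about one of its phases. It would be valuable to find lower bounds that converge equally fast under the same promise, since the two together would certify the accuracy without knowledge of $\Gamma$ and $\xi$.

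\begin{thebibliography}{99}

\bibitem{GK}
D.~Gamarnik and D.~Katz, \emph{Sequential cavity method for computing free energy and surface pressure}, J. Stat. Phys. \textbf{137} (2009), 205--232.

\bibitem{MP}
B.~Marcus and R.~Pavlov, \emph{Approximating entropy for a class of $\Z^2$ Markov random fields and pressure for a class of functions on $\Z^2$ shifts of finite type}, arXiv:1009.3063.

\bibitem{Briceno}
R.~Brice\~no, \emph{The topological strong spatial mixing property and new conditions for pressure approximation}, arXiv:1411.2289.

\bibitem{ABMP}
S.~Adams, R.~Brice\~no, B.~Marcus and R.~Pavlov, \emph{Representation and poly-time approximation for pressure of $\Z^2$ lattice models in the non-uniqueness region}, arXiv:1508.06590.

\bibitem{HPR}
T.~Helmuth, W.~Perkins and G.~Regts, \emph{Algorithmic Pirogov--Sinai theory}, arXiv:1806.11548.

\bibitem{Kim}
I.~H. Kim, \emph{An exactly solvable ansatz for statistical mechanics models}, arXiv preprint (October 2020).

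\bibitem{Pickard}
D.~K. Pickard, \emph{Unilateral Markov fields}, Adv. Appl. Probab. \textbf{12} (1980), 655--671.

\bibitem{MOS}
F.~Martinelli, E.~Olivieri and R.~H. Schonmann, \emph{For 2-D lattice spin systems weak mixing implies strong mixing}, Commun. Math. Phys. \textbf{165} (1994), 33--47.

\bibitem{Ott}
S.~Ott, \emph{A new perspective on the equivalence between weak and strong spatial mixing in two dimensions}, arXiv:2502.04117.

\bibitem{GS}
R.~Gheissari and A.~Sinclair, \emph{Low-temperature Ising dynamics with random initializations}, arXiv:2106.11296.

\bibitem{vH}
R.~van Handel, \emph{The stability of conditional Markov processes and Markov chains in random environments}, Ann. Probab. \textbf{37} (2009), 1876--1925.

\bibitem{PH}
D.~Poulin and M.~B. Hastings, \emph{Markov entropy decomposition: A variational dual for quantum belief propagation}, Phys. Rev. Lett. \textbf{106} (2011), 080403.

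\bibitem{Scalet}
S.~O. Scalet, A.~Capel, A.~N. Chowdhury, H.~Fawzi, O.~Fawzi, I.~H. Kim and A.~Tikku, \emph{Classical estimation of the free energy and quantum Gibbs sampling from the Markov entropy decomposition}, arXiv:2504.17405.

\bibitem{Georgii}
H.-O. Georgii, \emph{Gibbs Measures and Phase Transitions}, second edition, de Gruyter, 2011.

\bibitem{WVHC}
M.~M. Wolf, F.~Verstraete, M.~B. Hastings and J.~I. Cirac, \emph{Area laws in quantum systems: Mutual information and correlations}, Phys. Rev. Lett. \textbf{100} (2008), 070502.

\bibitem{BDC}
V.~Beffara and H.~Duminil-Copin, \emph{The self-dual point of the two-dimensional random-cluster model is critical for $q\geq1$}, Probab. Theory Relat. Fields \textbf{153} (2012), 511--542.

\bibitem{DGHMT}
H.~Duminil-Copin, M.~Gagnebin, M.~Harel, I.~Manolescu and V.~Tassion, \emph{Discontinuity of the phase transition for the planar random-cluster and Potts models with $q>4$}, Ann. Sci. \'Ec. Norm. Sup\'er. \textbf{54} (2021), 1363--1413.

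\bibitem{vdB}
J.~van den Berg, \emph{A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet}, Commun. Math. Phys. \textbf{152} (1993), 161--166.

\bibitem{BK}
F.~G. S.~L. Brand\~ao and M.~J. Kastoryano, \emph{Finite correlation length implies efficient preparation of quantum thermal states}, Commun. Math. Phys. \textbf{365} (2019), 1--16.

\end{thebibliography}
\end{document}
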